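\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\AP}{\mathsf{AP}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Pn}{\mathbf{Pn}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\Feat}{\mathcal{F}}
\newcommand{\Undone}{\mathcal{U}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Learning Metric Interval Temporal Logic from Finite Samples:
A Short Proof of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho, Krishna and Madnani reduce the passive learning of Metric Interval Temporal
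Logic with past and Pnueli modalities (MITPPL) to the learning of untimed LTL.
Their main theorem says that the reduction finds a separating formula whenever
one exists, and that one exists exactly when a timed automaton separates the
sample. We give a short proof from the definitions, in the same setting of
finite samples, pointwise semantics and integer bounds. It rests on one
identity: in a timed word of known length, a single `eventually' with a lower
bound tests the time between two given events. No translation of formulae into
automata is needed, and past and Pnueli modalities turn out to be dispensable.
The original statement needs two corrections to the algorithm's bookkeeping and,
for its automata part, the convention that clocks start at the first event. We
prove it in this form and show that it fails if any of the three is omitted.
\end{abstract}

\section{Introduction}

In passive learning we receive finite sets $\Omega^+$ and $\Omega^-$ of traces
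and seek a formula that is true on the first set and false on the second. For
untimed LTL, such a formula exists as soon as the sets are disjoint~\cite{NG}.
For timed logics such as MITL~\cite{AFH}, disjointness is not enough, because
integer bounds cannot detect every difference in timing.

Ho, Krishna and Madnani~\cite{HKM} solve the timed problem by adding timed
formulae, called \emph{features}, to the alphabet, erasing the delays, and
calling an LTL learner. The features are chosen in four phases. Their main
result is that this procedure is sound and complete, and that it succeeds on
exactly the samples that timed automata separate
\cite[Theorems~9 and~10, Corollary~11]{HKM}.

\head{The existing argument}
The only proof we know of is the one in~\cite{HKM}. It passes from formulae to
timed automata, for which it invokes the translation of~\cite{Mighty}, and from
automata to simple elementary languages~\cite{Waga}. These yield a
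\emph{pivot}: two positions whose distance in time lies on different sides of an
integer in two traces. A distinguishing subsequence then turns the pivot into a
Pnueli formula.

\head{Going directly between formulae and pivots}
Both directions can be taken in one step. Without a pivot, the semantics gives
the same answers on two traces with the same letters. With a pivot, we use the
identity
\[
\omega,i\models \F_{(c,\infty)}\,\X^{|\omega|-j}\,\true
\iff \Delta_{i,j}(\omega)>c,
\]
where $\Delta_{i,j}(\omega)$ is the time from event $i$ to event $j$, together
with its analogue for $\geq$. The identity holds because $j$ is the last
position at which $\X^{|\omega|-j}\,\true$ is true.

\head{Contributions}
\begin{enumerate}
\item We prove soundness and completeness of the four phases without using any
outside result (Theorems~\ref{thm:sound} and~\ref{thm:complete}). The proof
covers every choice of threshold, templates and scoring rule, and it covers both
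the Pnueli features of~\cite{HKM} and our simpler ones. It needs two corrections
to the bookkeeping, without which the theorem is false
(Remark~\ref{rem:corrections}). The LTL learner is assumed to find a separating
formula whenever there is one.
\item We prove the equivalence with timed automata whose clocks start at the
first event (Corollary~\ref{cor:ta}). This convention is also necessary
(Remark~\ref{rem:first}).
\item The proof shows in addition that every solvable sample has an explicit
solution with polynomially many operators. Its only modalities are $\X$ and
unnested occurrences of $\F$ with lower bounds (Lemma~\ref{lem:explicit} and
Theorem~\ref{thm:complete}).
\end{enumerate}

\head{Outline}
Section~\ref{sec:example} illustrates the identity, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:framework} proves two
lemmas on pivots and describes the phases. Section~\ref{sec:theory} proves the
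theorems. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work
and conclude.

\section{Motivating Example}\label{sec:example}

\head{Setup}
Let $\Omega^+=\{\omega^+\}$ and $\Omega^-=\{\omega^-\}$, where
\begin{align*}
\omega^+&=(0,\{p\})(0.6,\{p\})(0.6,\{p\})(0.6,\{p\}),\\
\omega^-&=(0,\{p\})(0.4,\{p\})(0.4,\{p\})(0.9,\{p\}).
\end{align*}
The letters agree, but the time from event~1 to event~3 is $1.2$ in $\omega^+$
and $0.8$ in $\omega^-$. The feature $\F_{[0,1]}\,p$ and its past analogue hold
everywhere in both traces. The method of~\cite{HKM} therefore resorts to counting
the events that occur within one time unit, using a Pnueli modality.

\head{Addressing an event from the end}
In a trace of length four, $\X\,\true$ holds at positions $1$, $2$ and $3$. One
of these is more than one time unit from the first event exactly when
position~$3$ is. Hence $\F_{(1,\infty)}\X\,\true$ holds on $\omega^+$ and fails
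on $\omega^-$.

\section{Preliminaries}\label{sec:prelim}

\head{Timed words}
Fix a finite set $\AP$ of atomic propositions. A \emph{trace} is a non-empty
sequence $\omega=(d_1,\sigma_1)\cdots(d_\ell,\sigma_\ell)$ of delays
$d_i\in\mathbb{R}_{\geq0}$ and letters $\sigma_i\subseteq\AP$. Its length is
$|\omega|=\ell$, and its \emph{untimed projection} is
$\mu(\omega)=\sigma_1\cdots\sigma_\ell$. For $1\leq i\leq j\leq\ell$, put
\[
\Delta_{i,j}(\omega)=d_{i+1}+\dots+d_j .
\]
This is non-decreasing in $j$, and $\Delta_{i,i}(\omega)=0$.

All intervals have endpoints in $\mathbb{N}\cup\{\infty\}$. A \emph{ray} is an
interval $[c,\infty)$ or $(c,\infty)$. Every interval is a ray or the difference
of two rays.

\head{The logic}
Formulae are built from $\true$ and $\AP$ using Boolean connectives and the
modalities below. We have $\omega,i\models p$ iff $p\in\sigma_i$, and:
\begin{itemize}
\item $\X_I\varphi$ holds at $i$ iff $i<\ell$, $\Delta_{i,i+1}(\omega)\in I$,
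and $\varphi$ holds at $i+1$.
\item $\varphi\,\mathbf{U}_I\,\psi$ holds at $i$ iff there is a position
$j\geq i$ such that $\Delta_{i,j}(\omega)\in I$, $\psi$ holds at $j$, and
$\varphi$ holds at $i,\dots,j-1$.
\item The Pnueli formula $\Pn_J(\varphi_1,\dots,\varphi_r)$, with $J=[0,c]$ or
$[0,c)$, holds at $i$ iff there are positions $i<j_1<\dots<j_r$ such that, for
every $m$, $\Delta_{i,j_m}(\omega)\in J$ and $\varphi_m$ holds at $j_m$.
\item $\mathbf{S}_I$ and $\overleftarrow{\Pn}_J$ are the mirror images of
$\mathbf{U}_I$ and $\Pn_J$.
\end{itemize}
We write $\F_I\varphi$ for $\true\,\mathbf{U}_I\,\varphi$ and
$\overleftarrow{\F}_I\varphi$ for $\true\,\mathbf{S}_I\,\varphi$. The subscript
$[0,\infty)$ is omitted, and LTL formulae are those with no other subscript. A
trace satisfies a formula if the formula holds at position~$1$.

MITPPL forbids intervals $[c,c]$ on $\mathbf{U}$ and $\mathbf{S}$ and requires
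$r\geq2$. The features of~\cite{HKM} may nevertheless have the interval $[0,0]$
or arity one, so we admit these two cases. The formulae that we introduce need
neither.

\head{Timed automata}
A timed automaton~\cite{AD} is a finite automaton whose edges each read a letter,
test a guard, and then reset some clocks. A guard is a Boolean combination of
conditions $x\in I$, where $x$ is a clock. Clocks start from zero at the first
event. Thus, when the $j$th edge of a run on $\omega$ is tested, a clock has the
value $\Delta_{i,j}(\omega)$, where $i$ is the index of the last earlier edge
that reset it, or $i=1$ if there is none.

\head{Passive learning}
A \emph{sample} $(\Omega^+,\Omega^-)$ consists of two finite sets of traces. A
\emph{pair} is an element of $\Omega^+\times\Omega^-$. A formula or automaton
\emph{separates} the sample if it accepts all of $\Omega^+$ and none of
$\Omega^-$.

\begin{problem}
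Given a sample, find an MITPPL formula that separates it. Such a formula is
called a \emph{solution}.
\end{problem}

The untimed learner is any procedure that returns a separating LTL formula for an
untimed sample whenever one exists.

\section{The Synthesis Framework}\label{sec:framework}

We first determine what a formula can observe. The notion of a pivot is that
of~\cite{HKM}, with a ray recording both the integer and the strictness of the
comparison.

\begin{definition}[Pivot]
A \emph{pivot} of two traces $\omega,\omega'$ of the same length is a triple
$(i,j,K)$, where $i<j$ are positions and $K$ is a ray containing exactly one of
$\Delta_{i,j}(\omega)$ and $\Delta_{i,j}(\omega')$. Two traces are
\emph{distinguishable} if their untimed projections differ or they have a pivot.
\end{definition}

\begin{lemma}[Invariance]\label{lem:inv}
If a formula or a timed automaton separates a sample, then every pair is
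distinguishable.
\end{lemma}

\begin{proof}
Suppose that $\mu(\omega)=\mu(\omega')$ and that there is no pivot. Then, for all
$i\leq j$,
\begin{equation}\label{eq:same}
\Delta_{i,j}(\omega)\in I\iff\Delta_{i,j}(\omega')\in I
\end{equation}
for every ray $I$, and hence for every interval $I$.

Each semantic clause refers only to the length, the letters, conditions of the
form~\eqref{eq:same}, and the truth values of subformulae. By induction, every
formula has the same truth value in both traces at every position.

Along a fixed sequence of edges, each guard is a Boolean combination of
conditions of the form~\eqref{eq:same}, with indices that depend only on the
edges. So the sequence is an accepting run on $\omega$ iff it is one on
$\omega'$.
\end{proof}

\begin{lemma}[Testing a Delay]\label{lem:test}
If $|\omega|=\ell$, $1\leq i\leq j\leq\ell$, and $K$ is a ray, then
\[
\omega,i\models\F_K\,\X^{\ell-j}\,\true\iff\Delta_{i,j}(\omega)\in K .
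\]
\end{lemma}

\begin{proof}
The formula $\X^{\ell-j}\,\true$ holds exactly at the positions $h\leq j$. So the
left side says that $\Delta_{i,h}(\omega)\in K$ for some $h$ with
$i\leq h\leq j$. The largest of these delays is $\Delta_{i,j}(\omega)$, and $K$
is closed upwards.
\end{proof}

We now describe the phases of~\cite{HKM}, marking our two corrections (C1)
and~(C2). A formula \emph{splits} two traces of the same length if its truth
values in them differ at some position. For a finite set $\Feat$ of formulae,
$\mu_\Feat(\omega)$ is the untimed word of length $|\omega|$ whose $i$th letter
is $\{\phi\in\Feat:\omega,i\models\phi\}$.

\subsection{Phase 1: Collision Detection}

Fix a threshold $k$ with $0\leq k\leq|\AP|$. A pair is \emph{conflicting} if its
untimed projections agree after restriction to some $P\subseteq\AP$ with
$|P|\geq k$.

For each conflicting pair and each $i<j$, let $K$ be the smallest ray containing
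the larger of the two delays $\Delta_{i,j}$, and record $(i,j,K)$ if it is a
pivot. The ray of any pivot can be shrunk to this smallest one. So a conflicting
pair that has a pivot has a recorded pivot.

\subsection{Phase 2: Template Injection}

Let $\Feat$ consist of $\AP$ and any formulae supplied by the user, called
\emph{templates}. Let $\Undone$ consist of the conflicting pairs that no template
splits, \emph{omitting those without a pivot}~(C1).

\subsection{Phase 3: Feature Synthesis}

While $\Undone\neq\emptyset$, repeat the following round.
\begin{enumerate}
\item Form a finite set of \emph{standard candidates}. In~\cite{HKM} these are
bounded $\F$ and $\overleftarrow{\F}$ formulae over the current $\Feat$.
\item If none of them splits a pair in $\Undone$, add a \emph{fallback
candidate} for each pair in $\Undone$, built from a recorded pivot.
\item Among the candidates that split a pair in $\Undone$, add one of highest
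score to $\Feat$. Delete from $\Undone$ the pairs that it splits.
\end{enumerate}
The shape of the standard candidates and the scoring rule play no part in the
proof.

\head{The direct fallback}
For a pair of length $\ell$ with pivot $(i,j,K)$, take
$\F_K\,\X^{\ell-j}\,\true$. By Lemma~\ref{lem:test}, it splits the pair at
position~$i$.

\head{The Pnueli fallback}
This paragraph is needed only to make our theorems apply to the original fallback
as well, and its argument is that of~\cite{HKM}. Let
$J=\mathbb{R}_{\geq0}\setminus K$.\footnote{The bound on the Pnueli feature
in~\cite{HKM} is closed in the text and open in the pseudocode. Our $J$ follows
the rule given there for the standard candidates.} The \emph{window} of $\omega$
is the word formed by the letters of $\mu_\Feat(\omega)$ at the positions $h>i$
with $\Delta_{i,h}(\omega)\in J$.

These positions are consecutive, starting from $i+1$, and they include $j$ in
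exactly one of the two traces. So one window is longer than the other and is not
a subsequence of it. We may therefore choose a shortest word $a_1\cdots a_r$ that
is a subsequence of exactly one window.

The candidate is $\Pn_J(\hat a_1,\dots,\hat a_r)$, where $\hat a$ asserts the
members of $a$ and denies the other members of $\Feat$. It holds at $i$ iff
$a_1\cdots a_r$ is a subsequence of the window, so it too splits the pair.

\subsection{Phase 4: Minimisation}

Replace $\Feat$ by any subset, for instance a smallest one, that still splits
every equal-length pair split by $\Feat$, \emph{whether or not the pair is
conflicting}~(C2).

Finally, run the untimed learner on
$(\mu_\Feat(\Omega^+),\mu_\Feat(\Omega^-))$. Its answer $\Phi$ has the members of
$\Feat$ as atoms. The \emph{output} $\varphi$ is obtained by reading these atoms
as formulae over $\AP$.

\begin{remark}[Both Corrections Are Needed]\label{rem:corrections}
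In~\cite{HKM}, pairs without a pivot also enter $\Undone$, and Phase~4 covers
only the conflicting pairs. Take $\AP=\{p\}$, no templates,
$\Omega^+=\{(0,\{p\})\}$ and $\Omega^-=\{(0,\emptyset)\}$. The formula $p$ is a
solution.

For $k=0$, the pair is conflicting but has no pivot. Without~(C1) it enters
$\Undone$, generates no candidate, and is never removed.

For $k=1$, no pair is conflicting. Without~(C2) the smallest cover is empty, and
the two traces receive the same untimed image.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We first write down a solution, then show that the phases find one, and end with
automata. Throughout, the phases include (C1) and~(C2). They may use either
fallback and any threshold, templates and scoring rule.

\begin{lemma}[Explicit Solution]\label{lem:explicit}
If every pair is distinguishable, then the sample is separated by a formula
\begin{equation}\label{eq:dnf}
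\bigvee_{\omega\in\Omega^+}\ \bigwedge_{\omega'\in\Omega^-}
\delta_{\omega,\omega'},
\end{equation}
where each $\delta_{\omega,\omega'}$ is $\X^m\,\true$, $\X^m p$ or
$\X^m\F_K\X^n\,\true$ with $K$ a ray, possibly negated. Each has fewer than
$\max(|\omega|,|\omega'|)$ modalities. If every pair has different untimed
projections, then the formula can be taken in LTL.
\end{lemma}

\begin{proof}
For a pair $(\omega,\omega')$, use the first case that applies.
\begin{itemize}
\item If the lengths differ, take $\X^m\,\true$, where $m$ is the smaller length.
\item If the $i$th letters differ on $p$, take $\X^{i-1}p$.
\item Otherwise there is a pivot $(i,j,K)$. Take
$\X^{i-1}\F_K\X^{|\omega|-j}\,\true$.
\end{itemize}
Exactly one of the two traces satisfies the chosen formula, by
Lemma~\ref{lem:test} in the last case. Negate it if necessary, so that it holds
on $\omega$. The disjunct for $\omega$ then holds on $\omega$ and fails on all of
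$\Omega^-$. The remaining claims can be read off from the three cases.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If every pair is distinguishable, then the four phases terminate and the output
is a solution.
\end{theorem}

\begin{proof}
By (C1), every pair in $\Undone$ has a recorded pivot, and its fallback candidate
splits it. So each round removes a pair from $\Undone$, and Phase~3 terminates.

At that point $\Feat$ splits every equal-length pair. Indeed, if the untimed
projections differ, a member of $\AP$ splits the pair. Otherwise the pair is
conflicting (take $P=\AP$) and has a pivot. It was then split either by a
template or by the feature that removed it from $\Undone$. By~(C2), Phase~4
preserves this property.

Since $\mu_\Feat$ also preserves lengths, the sets $\mu_\Feat(\Omega^+)$ and
$\mu_\Feat(\Omega^-)$ are disjoint. Regard their words as traces with zero
delays. The last part of Lemma~\ref{lem:explicit} shows that an LTL formula
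separates them, so the learner returns such a formula $\Phi$.

Finally, $\mu_\Feat(\omega),i\models\Phi$ iff $\omega,i\models\varphi$, by
induction on $\Phi$. For atoms this is the definition of $\mu_\Feat$, and the LTL
operators ignore delays. Hence $\varphi$ is a solution.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If a sample has a solution, then the four phases yield one. Moreover, the sample
has a solution of the form~\eqref{eq:dnf}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, every pair is distinguishable. Apply
Theorem~\ref{thm:sound} and Lemma~\ref{lem:explicit}.
\end{proof}

\begin{corollary}\label{cor:ta}
A sample has a solution if and only if it is separated by a timed automaton whose
clocks start at the first event.
\end{corollary}

\begin{proof}
If an automaton separates the sample, Lemmas~\ref{lem:inv}
and~\ref{lem:explicit} give a solution.

Conversely, if there is a solution, every pair is distinguishable by
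Lemma~\ref{lem:inv}. For each $\omega\in\Omega^+$, build a path of $|\omega|$
edges in which only the last location is accepting. Its $j$th edge reads the
$j$th letter of $\omega$ and resets a clock $x_j$.

For each $\omega'\in\Omega^-$ with $\mu(\omega')=\mu(\omega)$, choose a pivot
$(i,j,K)$. On the $j$th edge, the clock $x_i$ has the value $\Delta_{i,j}$. Add
to that edge the guard $x_i\in K$ or $x_i\notin K$, whichever is true for
$\omega$. The path now accepts $\omega$ and rejects all of $\Omega^-$. Joining
the paths at their initial locations gives the required automaton.
\end{proof}

\begin{remark}[The First Delay]\label{rem:first}
No formula separates $(0.5,\{p\})$ from $(1.5,\{p\})$, by Lemma~\ref{lem:inv}. An
automaton whose clocks run during the first delay does separate them. The
convention in Corollary~\ref{cor:ta}, which is not stated in~\cite{HKM}, is
therefore necessary. It makes no difference when all traces have $d_1=0$. To make
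the first delay visible to both formalisms, prefix every trace with
$(0,\emptyset)$.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Timed Automata}

Lemma~\ref{lem:inv} is an elementary form of the region argument of Alur and
Dill~\cite{AD}. Waga~\cite{Waga} observes that a deterministic timed automaton
cannot distinguish two words of one simple elementary language. We apply the same
reasoning directly to formulae, which is why the translation of~\cite{Mighty} is
not needed.

\subsection{Learning Untimed LTL}

The shape of~\eqref{eq:dnf} and its untimed tests come from Neider and
Gavran~\cite[Section~III]{NG}. Their decision-tree algorithm also collects
features until every pair is separated.

\subsection{Timed Temporal Logics}

Pandya and Shah~\cite[Lemma~1]{PS} show that the truth of $\F_K\psi$, for a ray
$K$, is governed by the last occurrence of $\psi$. They also express clock guards
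by lower-bound modalities aimed at uniquely defined positions.
Lemma~\ref{lem:test} is their observation with $\psi=\X^{\ell-j}\,\true$.

Raha et al.~\cite{Raha} characterise the solvable samples for a different
problem, namely learning metric temporal formulae of bounded lookahead over
signals.

\head{Comparison with our proof}
The theorem, the pivots and the four phases are due to Ho, Krishna and
Madnani~\cite{HKM}. What we add is the use of the last-occurrence observation to
turn any pivot into a formula, the resulting proof and explicit solution, and the
corrections in Remarks~\ref{rem:corrections} and~\ref{rem:first}.

\section{Conclusion and Future Work}\label{sec:conclusion}

Formulae observe a finite trace only through its length, its letters, and
comparisons of inter-event delays with integers. So do timed automata whose
clocks start at the first event. Each of these observations is itself a short
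formula, and completeness of the corrected framework follows.

Our results concern correctness. We make no claim about the running time of the
phases or about generalisation to unseen traces. Since the direct fallback counts
positions from the end of a trace, it would be useful to compare it
experimentally with the Pnueli fallback on traces of varying length.

\begin{thebibliography}{9}

\bibitem{HKM}
H.-M. Ho, S.~N. Krishna, and K.~Madnani, ``On synthesis of metric interval
temporal logics,'' arXiv:2609.01032, 2026.

\bibitem{NG}
D.~Neider and I.~Gavran, ``Learning linear temporal properties,'' in
\emph{FMCAD}, 2018. arXiv:1806.03953.

\bibitem{AFH}
R.~Alur, T.~Feder, and T.~A. Henzinger, ``The benefits of relaxing
punctuality,'' \emph{J. ACM}, vol.~43, no.~1, pp.~116--146, 1996.

\bibitem{Mighty}
H.-M. Ho, S.~N. Krishna, K.~Madnani, R.~Majumdar, and P.~Pandya, ``MightyPPL:
Verification of MITL with past and Pnueli modalities,'' 2026.

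\bibitem{Waga}
M.~Waga, ``Active learning of deterministic timed automata with Myhill-Nerode
style characterization,'' in \emph{CAV}, 2023. arXiv:2305.17742.

\bibitem{AD}
R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput.
Sci.}, vol.~126, no.~2, pp.~183--235, 1994.

\bibitem{PS}
P.~K. Pandya and S.~S. Shah, ``The unary fragments of metric interval temporal
logic: Bounded versus lower bound constraints,'' in \emph{ATVA}, 2012. Numbering
follows the full version, arXiv:1305.3204.

\bibitem{Raha}
R.~Raha, R.~Roy, N.~Fijalkow, D.~Neider, and G.~A. P\'erez, ``Synthesizing
efficiently monitorable formulas in metric temporal logic,'' arXiv:2310.17410,
2023.

\end{thebibliography}

\end{document}
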